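# A geometrically convergent one-bit algorithm for monotone Lipschitz variational inequalities over time-varying unbalanced digraphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a variational inequality on a product of closed convex sets, where each of $n$ agents knows one factor and the matching block of the mapping. The agents interact over uniformly jointly strongly connected digraphs with row-stochastic weights. Zhang, Tang, Tu and Hong stated that a projection algorithm exchanging real vectors converges in this model, without a rate, for strictly monotone Lipschitz mappings and compact sets. We give an algorithm in which each agent transmits one bit per round. The agents share a clock and a sequence of random numbers. If the mapping is monotone and Lipschitz on $\mathbb R^N$ and a solution exists, then almost surely all estimates converge to the least-norm solution, and their natural residual decays geometrically. The asymptotic time constant is $O(\varrho n^2N^4\ln^2N)$, where the connectivity period $\varrho$ need not be known. It is independent of the mapping and the sets. Every one-bit algorithm has worst-case time constant at least of order $\varrho N$. An example shows that the earlier convergence theorem fails in its stated generality.

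**Keywords** Variational inequality · Distributed computation · Finite data rate · Weight-unbalanced graph

## 1 Introduction

Given a closed convex set $K\subset\mathbb R^N$ and a mapping $F$, the problem $\mathrm{VI}(K,F)$ asks for a point $x\in K$ with

$$(y-x)^{\mathrm T}F(x)\ge0,\quad\forall\,y\in K.\tag{1}$$

Nash equilibria, saddle points and linear equations can all be written in this form [1]. In networked applications, the coordinates of $x$ are divided among agents, each of which knows only its own constraints and its own block of $F$.

Zhang, Tang, Tu and Hong [2] formulated this model over time-varying unbalanced digraphs. Their main theorem asserts convergence of a consensus-based projection algorithm when $K$ is compact and $F$ is strictly monotone and Lipschitz. Each agent sends $N+n$ real numbers per round, and no rate is obtained. They list communication-efficient algorithms among their future problems.

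Rates have mostly been studied for games. Geometric convergence on time-varying graphs was obtained under strong monotonicity conditions in [3, 4]. For merely monotone games on a fixed undirected graph, [5] proves a gap bound $O(k^{-1/2+\epsilon})$. The recent work [6] treats block-partitioned monotone problems on a star network. All these methods exchange real vectors. With quantized or compressed messages, geometric convergence is known for strongly monotone games on fixed graphs [7–9]. In particular, [9] needs only $O(\log N)$ bits per transmission.

Meanwhile, the ellipsoid method solves monotone problems to accuracy $\varepsilon$ in $O(\log(1/\varepsilon))$ steps when $N$ is fixed [10]. Transmitting the values of $F$ to the required precision costs another factor $\log(1/\varepsilon)$, which gives only the rate $e^{-c\sqrt k}$ at a bounded data rate. A similar second logarithm appears in the work of Tsitsiklis and Luo [11]. It is avoided in [12, 13] for convex programs in which each party holds a convex set or function, and can therefore supply a valid cut by itself. In our model a single block of $F$ supplies no cut. In the coordinates of the current ellipsoid, the agents' contributions may be very large and cancel almost completely.

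We overcome this difficulty by using the monotonicity of the sum. The contributions are as follows.

- For every solvable problem with $F$ monotone and Lipschitz on $\mathbb R^N$, one bit per round and shared random numbers give almost sure convergence with a geometrically decaying residual (Theorem 2). This holds on all graph sequences allowed in [2], without strict monotonicity, compactness or a lower bound on the weights. We know of no earlier geometric rate at a bounded data rate for this whole class, even on a complete graph.
- No one-bit algorithm is faster than geometric on this class (Proposition 1). Our dependence on the accuracy and on $\varrho$ is thus optimal in order. A polynomial gap in $n$ and $N$ remains.
- The algorithm of [2] can fail to converge under the assumptions made there (Proposition 2). Our proofs use no result of [2].

Several tools are borrowed. Flooding, Tikhonov regularization and penalization are standard. Transmitting residues appears in [14], and a related device in [13]. Hash tests for zero sums are studied in [15]. Correcting such tests by backtracking follows [16, 17]. Recovering a normal from finite differences of a height function is the idea of Lee, Sidford and Vempala [18]. The new step is to obtain cuts for a monotone mapping at points where its value is too large to be read, and to maintain throughout the ellipsoid method the region of small values that this requires.

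Section 2 collects preliminaries, and Sect. 3 presents the model and the algorithm. Section 4 contains the analysis. Applications are discussed in Sect. 5, the counterexample is given in Sect. 6, and Sect. 7 concludes.

## 2 Preliminaries

### 2.1 Convex analysis

Norms are Euclidean or spectral, $\mathbb B$ is the closed unit ball, $e_1,\dots,e_N$ is the standard basis, and $\Pi_K$ is the projection onto $K$. Throughout, $N\ge n\ge2$ and

$$\theta=\frac1{100N}.$$

Constants in $O(\cdot)$ are absolute in Sects. 2–4. A mapping $g$ is $\mu$-strongly monotone if $(g(u)-g(y))^{\mathrm T}(u-y)\ge\mu\|u-y\|^2$ for all $u,y$, and monotone if this holds with $\mu=0$. The natural residual

$$\operatorname{res}(x)=\|x-\Pi_K(x-F(x))\|\tag{2}$$

vanishes exactly at the solutions of (1). It is $(2+L)$-Lipschitz if $F$ is $L$-Lipschitz.

**Lemma 1** *Let $g:\mathbb R^N\to\mathbb R^N$ be monotone, and write $\nu(y)=g(y)/\|g(y)\|$ when $g(y)\neq0$.*

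*(1) For $u,y\in2\mathbb B$ with $g(y)\ne0$,*

$$\nu(y)^{\mathrm T}(u-y)\le4\|g(u)\|/\|g(y)\|.\tag{3}$$

*(2) If $\|g(\pm\theta e_j)\|\le M$ for all $j$, then $\|g\|\le2\sqrt NM$ on $\theta^2\mathbb B$.*

*Proof* Part (1) follows from $g(y)^{\mathrm T}(u-y)\le g(u)^{\mathrm T}(u-y)$. For $\|u\|\le\theta^2$, choose $v=\pm\theta e_j$ with $g(u)^{\mathrm T}v\ge\theta\|g(u)\|/\sqrt N$. Then

$$(\theta/\sqrt N-\theta^2)\|g(u)\|\le g(u)^{\mathrm T}(v-u)\le g(v)^{\mathrm T}(v-u)\le(\theta+\theta^2)M,$$

which gives part (2). □

We use the classical shallow-cut ellipsoid update [19]. For a unit vector $d$, put

$$\tau=\frac1{2(N+1)},\qquad\sigma=\Big(\frac{N^2-1/4}{N^2-1}\Big)^{1/2},\qquad T_d=\sigma(I-dd^{\mathrm T})+(1-\tau)dd^{\mathrm T}.$$

**Lemma 2** *The set $\{u\in\mathbb B:d^{\mathrm T}u\le1/(2N)\}$ lies in $-\tau d+T_d\mathbb B$. Moreover, $\det T_d\le e^{-1/(12N)}$ and $\|T_d\|\le e^{1/(2N^2)}$.*

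*Proof* For $u\in\mathbb B$ and $t=d^{\mathrm T}u$,

$$\|T_d^{-1}(u+\tau d)\|^2\le\frac{(t+\tau)^2}{(1-\tau)^2}+\frac{1-t^2}{\sigma^2}.$$

The right side is convex in $t$ and equals $1$ at $t=-1$ and at $t=1/(2N)$. Finally, $\sigma^2=1+\frac{3}{4(N^2-1)}\le1+N^{-2}$ and $(1-\tau)\sigma^{N-1}\le e^{-1/(8(N+1))}$. □

### 2.2 Graph theory

A sequence of digraphs $\{\mathcal G_k\}$ on $\mathcal N=\{1,\dots,n\}$ is uniformly jointly strongly connected with period $\varrho$ if the union of any $\varrho$ consecutive graphs is strongly connected. With self-loops, this is equivalent to the definition by composition in [2]. Put $D=(n-1)\varrho$.

A *slot* is an interval of rounds with a designated speaker. Initially, the speaker's flag is the bit it wants to announce, and all other flags are $0$. In each round, an agent sets its flag to $1$ if an in-neighbor has flag $1$. At the end, each agent records its flag.

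**Lemma 3** *On such a sequence, all agents record the speaker's bit in every slot of at least $D$ rounds.*

*Proof* If the bit is $0$, no flag changes. Otherwise, the set of agents with flag $1$ grows in every $\varrho$ rounds until it equals $\mathcal N$. □

## 3 Computing model and algorithm

Let $K=K_1\times\dots\times K_n$ with $K_i\subset\mathbb R^{N_i}$, and let $F=\operatorname{col}(F_1,\dots,F_n)$. Only agent $i$ knows $F_i$ and $K_i$. The matrix $R_i$ embeds $\mathbb R^{N_i}$ as the $i$th block of $\mathbb R^N$.

**Assumption 1** Each $K_i$ is closed and convex, $F$ is monotone and $L$-Lipschitz on $\mathbb R^N$, and (1) has a solution.

**Assumption 2** The graphs $\mathcal G_k$ have self-loops and are uniformly jointly strongly connected with period $\varrho$. Each $W(k)=[w_{ij}(k)]$ is row-stochastic, and $w_{ij}(k)>0$ exactly when $(j,i)$ is an edge of $\mathcal G_k$.

Solvability is automatic for nonempty compact $K$. As in [2], the estimates may leave $K$, which is why $F$ is considered on $\mathbb R^N$; see also Remark 1. The solution set is closed and convex [1]. Let $x^*$ be its element of least norm, and let $R=\|x^*\|+\|F(x^*)\|$.

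In round $k$, agent $j$ transmits a bit $s_j(k)\in\{0,1\}$, and agent $i$ receives

$$\hat s_i(k)=\sum_{j=1}^nw_{ij}(k)s_j(k).\tag{4}$$

Testing whether $\hat s_i(k)>0$ implements a slot. Each agent knows $k$, its index and $N_1,\dots,N_n$, and computes in exact real arithmetic. Before the start, the agents fix a common sequence of independent uniform random numbers, independent of the problem and the graphs. They do not know $L$, $R$, $\varrho$ or the weights.

For a target accuracy $\varepsilon$, the agents seek the zero $x_\varepsilon$ of

$$G(x)=F(x)+\varepsilon x+\varepsilon^{-2}(x-\Pi_K(x)).\tag{5}$$

Agent $i$ can evaluate the block $G_i$. The analysis of the search uses only the following properties:

$$G\text{ is }\tfrac\varepsilon2\text{-strongly monotone and }2\varepsilon^{-2}\text{-Lipschitz},\qquad\|x_\varepsilon\|\le\tfrac1{2\varepsilon}.\tag{6}$$

We first describe the method as if each announced bit reached everybody. The agents maintain an ellipsoid $E=\bar x+H\mathbb B$ and work with the monotone mapping

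$$g(u)=H^{\mathrm T}G(\bar x+Hu)=\sum_{i=1}^ng^i(u),\qquad g^i(u)=H^{\mathrm T}R_iG_i(\bar x+Hu).\tag{7}$$

**Probe.** To probe $u$ at level $m>0$, put $\omega=\theta^4m$ and $Q=(100N)^{72}$. Agent $i$ rounds $g^i(u)/\omega$ to a nearest integer vector $q^i$ and announces it modulo $Q$. Everybody computes the vector $\bar q\in(-Q/2,Q/2]^N$ congruent to $\sum_iq^i$. The outcome is

- *high*, if $\sum_iq^i\ne\bar q$;
- *low*, if $\sum_iq^i=\bar q$ and $\omega\|\bar q\|\le3m/4$;
- the *direction* $\bar q/\|\bar q\|$, otherwise.

The residues take $O(nN\ln N)$ bits, however large the summands are. They do not decide whether $\sum_iq^i=\bar q$. Algorithm 1 assumes exact answers to this question, and Algorithm 2 removes that assumption.

**Search.** The search from $c$ to $v$ at level $m$ outputs a unit vector. As soon as any of its probes returns a direction, it outputs that direction. It first probes $v$. Put

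$$a=v-c,\qquad u(z,t)=c+z+ta,\qquad\delta=\theta^{34},\qquad\kappa=\theta^{37}.$$

For a given $z$, bisect the interval $[0,1+\theta]$ by probing $u(z,t)$ at the midpoint $t$. A low outcome replaces the left endpoint, and a high outcome replaces the right one. When the length is at most $\kappa$, call the left endpoint $h(z)$.

A *trial* draws $z$ uniformly from $[-\theta^{17},\theta^{17}]^N$ and computes, for $j=1,\dots,N$,

$$\Delta_j=2h(z)-h(z+\delta e_j)-h(z-\delta e_j),\qquad\xi_j=\frac{h(z)-h(z+\delta e_j)}\delta.\tag{8}$$

If all $\Delta_j\le\theta^2\delta$, the output is $\xi/\|\xi\|$. Otherwise, another trial is made.

**Algorithm 1 (localization).** Start with $\bar x=x_S=0$, $H=I/\varepsilon$ and $m=\varepsilon^{-5}$. Repeat the following while $\|H\|>\varepsilon$, and then return $\bar x$.

1. Probe the $2N$ points $\pm\theta e_j$ at level $m$.
2. If all are low, keep halving $m$ and probing them until one is not low. Let $d$ be the direction it returns. Set $x_S\leftarrow\bar x$ and $m\leftarrow\theta^{-28}m$.
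3. If instead some point $v$ in Step 1 is not low, obtain $d$ by the search from $c=H^{-1}(x_S-\bar x)$ to the first such $v$.
4. Set $\bar x\leftarrow\bar x-\tau Hd$, and then $H\leftarrow HT_d$.

**Zero test.** Suppose that agent $i$ holds an integer vector $b^i$, all of the same length. Draw a fresh common vector $\alpha$ with independent uniform entries in $[0,1)$. Agent $i$ announces the fractional part of $\alpha^{\mathrm T}b^i$, rounded down to a multiple of $1/(8n)$. The claim $\sum_ib^i=0$ is accepted if the announced numbers sum to a value in $(-1/8,0]$ modulo $1$. This takes $O(n\ln n)$ bits. To test $\sum_iq^i=\bar q$, agent 1 first subtracts $\bar q$ from its vector.

**Algorithm 2 (backtracking).** Draw in advance a list of random points, whose $j$th entry serves the $j$th trial. Keep a stack of records, each consisting of a residue $\bar q$ and a verdict on $\sum_iq^i=\bar q$. Replaying Algorithm 1 with these records determines the next probe. If the replay has stopped or meets an undefined instruction, use a dummy probe with all $q^i=0$.

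Starting with an empty stack, perform $\lceil4C_1N^3\ln N\ln(1/\varepsilon)\rceil$ steps, where $C_1$ is the absolute constant of Lemma 7. Each step is as follows.

1. Recheck all accepted equalities on the stack by one zero test on the concatenated vectors.
2. If this test rejects, delete the top record. Otherwise, announce the residues of the next probe, obtain its verdict by a zero test, and push the record.

Unused announcements are filled with zeros, so the order of speakers is fixed. At the end, return the output of the replay, or $0$ if it has none.

**Algorithm 3 (network implementation).** Let $\Theta$ be as in Theorem 1. All estimates $x^i$ start at $0$. Agent 1 keeps an integer $\beta$, initially $0$. Phase $p=1,2,\dots$ has three parts and uses fresh random numbers.

1. Agent 1 announces $\beta$ in unary, using $p$ slots of $2^p$ rounds. The other agents take the number of recorded ones as their value of $\beta$.
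2. For $4^p$ rounds, the agents run Algorithm 2 with slots of $2^\beta$ rounds and accuracy $\varepsilon_p=\exp(-4^p2^{-\beta}/\Theta)$. If $\varepsilon_p>\theta^{28}$, they send zeros and take the output $0$.
3. Each agent announces $p$ parities of the string it recorded in part 2, taken over common uniformly random subsets of positions. This uses $np$ slots of $2^p$ rounds. An agent that sees $n$ identical lists replaces $x^i$ by its output from part 2. If agent 1 sees a disagreement, it increases $\beta$ by one.

We write $x^i(k)$ for the estimate of agent $i$ at time $k$. Two supporting lemmas precede the main analysis.

**Lemma 4** *Let Assumption 1 hold and $0<\varepsilon\le\varepsilon_0:=\min\{\theta^{28},1/(1+L+2R)\}$. Then (6) holds and $\operatorname{res}(x_\varepsilon)\le3R\varepsilon$. Moreover, $x_\varepsilon\to x^*$ as $\varepsilon\to0$.*

*Proof* The mapping $I-\Pi_K$ is monotone and nonexpansive. Thus $G$ has the first two properties in (6), and it has a unique zero.

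Put $\hat x=\Pi_K(x_\varepsilon)$, $w=\varepsilon^{-2}(x_\varepsilon-\hat x)$ and $w^*=-F(x^*)$. The vectors $w$ and $w^*$ are normal to $K$ at $\hat x$ and $x^*$, so $(w-w^*)^{\mathrm T}(\hat x-x^*)\ge0$. Since $F(x_\varepsilon)=-\varepsilon x_\varepsilon-w$, monotonicity of $F$ gives

$$x_\varepsilon^{\mathrm T}(x_\varepsilon-x^*)+\varepsilon w^{\mathrm T}(w-w^*)\le0.$$

Consequently,

$$\|x_\varepsilon\|^2+\varepsilon\|w\|^2\le\|x^*\|^2+\varepsilon\|w^*\|^2\le R^2.$$

This yields $\|x_\varepsilon\|\le R\le1/(2\varepsilon)$ and $\|x_\varepsilon-\hat x\|\le\varepsilon R$. From $\hat x=\Pi_K(\hat x-F(x_\varepsilon)-\varepsilon x_\varepsilon)$, we obtain

$$\operatorname{res}(x_\varepsilon)\le2\|x_\varepsilon-\hat x\|+\varepsilon\|x_\varepsilon\|\le3R\varepsilon.$$

Every cluster point as $\varepsilon\to0$ is therefore a solution of norm at most $\|x^*\|$, and hence equals $x^*$. □

**Lemma 5** *With exact verdicts, a low probe implies $\|g(u)\|\le m$, and a high probe implies $\|g(u)\|\ge\theta^{-67}m$. A returned direction $d$ implies $\|g(u)\|\ge m/2$ and $\|d-\nu(u)\|\le\theta$. The zero test accepts every true claim, and accepts a false claim with probability at most $1/4$.*

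*Proof* Rounding gives $\|g(u)-\omega\sum_iq^i\|\le n\sqrt N\omega/2\le\theta^2m$. In the high case, some coordinate of $\sum_iq^i$ has modulus at least $Q/2$, and $\omega Q=\theta^{-68}m$. The three norm bounds follow. The bound on $d$ follows from the inequality $\big\|x/\|x\|-y/\|y\|\big\|\le2\|x-y\|/\|y\|$.

The total rounding error in a zero test lies in $[0,1/8)$, so a true claim is accepted. For a false claim, $\alpha^{\mathrm T}\sum_ib^i$ is uniform modulo $1$, and acceptance requires it to lie in $(-1/8,1/8)$. □

## 4 Performance analysis

Call a point $u$ *quiet at level $m$* if $\|g(u)\|\le\theta^{15}m$. We first show that a small ball of quiet points suffices to produce a cut, even when no large value of $g$ can be read.

**Lemma 6** *Let $g$ be monotone, $r=\theta^{14}$, $\|c\|\le1$ and $\|v\|=\theta$. Suppose that all points of $c+r\mathbb B$ are quiet at level $m$, and that the probe of $v$ at this level is not low. With exact verdicts, the output of the search satisfies $d^{\mathrm T}u\le1/(2N)$ for every quiet $u\in\mathbb B$. Each trial uses $O(N\ln N)$ probes and ends the search with probability at least $1/2$.*

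*Proof* All probed points, including $v=u(0,1)$, lie in the tube

$$\mathcal T=\{u(z,t):\|z\|\le\theta^{16},\ 0\le t\le1+\theta\}\subset2\mathbb B.$$

*Step 1: normals in the tube give cuts.* Let $y=u(z,t)\in\mathcal T$ satisfy $\|g(y)\|\ge m/2$, and put $\nu=\nu(y)$. Applying (3) to the quiet point $c+r\nu$ gives $t\nu^{\mathrm T}a\ge r(1-\theta^2-8\theta)$. Hence

$$\nu(y)^{\mathrm T}a\ge r/2.\tag{9}$$

Since $y=v+z+(t-1)a$ and $\|a\|\le1+\theta$, it follows that $\nu^{\mathrm T}y\le3\theta$. By (3) again, $\nu^{\mathrm T}u\le4\theta$ for all quiet $u\in\mathbb B$. Any $d$ with $\|d-\nu(y)\|\le\theta$ thus satisfies $d^{\mathrm T}u\le5\theta\le1/(2N)$ at these points.

By Lemma 5, this covers every direction returned by a probe. We may now assume that $v$ is high.

*Step 2: the computed heights.* Call $y\in\mathcal T$ *heavy* if $\|g(y)\|\ge\theta^{-52}m$. Let $\|z\|\le\theta^{16}$. The vector $u(z,1+\theta)-v=z+\theta a$ has norm at most $2\theta$. By (9), its inner product with $\nu(v)$ is at least $\theta r/3$. Monotonicity gives

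$$\|g(u(z,1+\theta))\|\ge r\|g(v)\|/6\ge\theta^{-52}m.$$

Also, $u(z,0)$ is quiet. A bisection that returns no direction therefore ends with $\|g(u(z,h(z)))\|\le m$ and with a heavy point $y_z=u(z,t)$, where $t\le h(z)+\kappa$.

For each heavy $y$, define the affine function

$$\psi_y(z)=\frac{\nu(y)^{\mathrm T}(y-c-z)}{\nu(y)^{\mathrm T}a}.$$

By (3), $\nu(y)^{\mathrm T}a\,(h(z)-\psi_y(z))\le4\theta^{52}$. Using (9) and $8\theta^{38}\le\kappa$, we obtain

$$h(z)\le\psi_y(z)+\kappa\ \text{ for all heavy }y,\qquad\psi_{y_z}(z)\le h(z)+\kappa.\tag{10}$$

*Step 3: an accepted trial is correct.* Put $\gamma=\nu(y_z)/(\nu(y_z)^{\mathrm T}a)$, so that $\|\gamma\|\ge1/2$. By (10),

$$h(z\pm\delta e_j)\le h(z)\mp\delta\gamma_j+2\kappa.$$

Together with (8), this gives

$$\gamma_j-2\theta^3\le\xi_j\le\gamma_j+2\theta^3+\Delta_j/\delta.$$

If all $\Delta_j\le\theta^2\delta$, then $\|\xi-\gamma\|\le2\sqrt N\theta^2$. Hence $\xi\ne0$, and $\xi/\|\xi\|$ is within $8\sqrt N\theta^2\le\theta$ of $\nu(y_z)$. Step 1 applies.

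*Step 4: probability of acceptance.* Let $\psi$ be the infimum of $\psi_y$ over all heavy $y$. By (9), it is finite, concave and $(2/r)$-Lipschitz on $\mathbb R^N$. By (10), $|h-\psi|\le\kappa$ wherever $h$ is defined.

Let $\bar\Delta_j\ge0$ be the second difference in (8) with $\psi$ in place of $h$. Then $\bar\Delta_j(z)=\phi(z)-\phi(z-\delta e_j)$, where $\phi(z)=\psi(z)-\psi(z+\delta e_j)$ and $|\phi|\le2\delta/r$. On integrating over $z_j$, everything cancels except two intervals of length $\delta$. Therefore

$$\mathbb E\,\bar\Delta_j\le\frac{2\delta^2}{r\theta^{17}}=2\theta^3\delta.$$

By Markov's inequality, $\sum_j\bar\Delta_j\le4N\theta^3\delta$ with probability at least $1/2$. On this event, either some probe returns a direction, or all $\Delta_j\le4N\theta^3\delta+4\kappa\le\theta^2\delta$. In both cases the search ends.

Finally, a trial consists of $2N+1$ bisections of $O(\ln N)$ probes each. □

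Next, we show that Algorithm 1 always has the required ball of quiet points.

**Lemma 7** *There is an absolute constant $C_1\ge8$ with the following property. If $0<\varepsilon\le\theta^{28}$ and (6) holds, then with probability at least $1-\varepsilon$, Algorithm 1 returns a point within $\varepsilon$ of $x_\varepsilon$ after at most $C_1N^3\ln N\ln(1/\varepsilon)$ probes.*

*Proof* Whenever $x_S$ is set, including at the start, let $H_S$ be the current matrix and put $S=x_S+\theta^2H_S\mathbb B$. Let $B^*=x_\varepsilon+\varepsilon^5\mathbb B$. We prove that the loop preserves

$$S\cup B^*\subset E,\qquad\|H_S^{\mathrm T}G(x)\|\le\theta^{27}m\quad\text{for all }x\in S.\tag{11}$$

Initially the inclusions hold, and (6) bounds the norm by $2\varepsilon^{-4}\le\theta^{27}\varepsilon^{-5}$.

Consider an iteration, so that $\|H\|>\varepsilon$. Suppose that $\|g\|\le M$ on a ball of radius $\rho$. Apply the strong monotonicity of $G$ to the ends of the diameter along a leading right singular vector of $H$. This gives

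$$M\ge\varepsilon\rho\|H\|^2/2.\tag{12}$$

On the other hand, $\bar x+Hu\in B^*$ implies $\|g(u)\|\le2\varepsilon^3\|H\|\le2\varepsilon^2\|H\|^2$. Since $4\varepsilon\le\theta^{18}$, such points $u$ are quiet at every level that is at least

$$\underline m:=\varepsilon\theta^3\|H\|^2/2.$$

*Suppose that Step 3 is executed.* Let $\ell$ updates have been made since $S$ was defined, and write $H=H_ST$. From $S\subset E$ and Lemma 2, we have $\theta^{2N}\le e^{-\ell/(12N)}$. Hence

$$\ell\le24N^2\ln(1/\theta),\qquad\|T\|\le e^{\ell/(2N^2)}\le\theta^{-12}.$$

In the current coordinates, $S$ therefore contains $c+\theta^{14}\mathbb B$, and $\|g\|\le\theta^{-12}\theta^{27}m=\theta^{15}m$ on $S$. Thus Lemma 6 applies. By (12), $m\ge\underline m$, so the points of both $S$ and $B^*$ are quiet. By Lemmas 2 and 6, both sets lie in the next ellipsoid.

*Suppose that Step 2 is executed.* Lemma 1(2) and (12) show that the halving stops, say at level $m'$. All $2N$ probes were low at level $2m'$, so none is high at level $m'$. One of them, at a point $v$, thus returns a direction $d$.

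Lemma 1(2) gives $\|g\|\le4\sqrt Nm'\le m'/\theta$ on $\theta^2\mathbb B$. This is the norm bound in (11) for the new $S$ and the new level $\theta^{-28}m'$. It also gives $m'\ge\underline m$ by (12). For $\bar x+Hu\in B^*$, Lemma 5 and (3) now yield

$$d^{\mathrm T}u\le\theta+\|v\|+8\theta^{15}\le1/(2N).$$

The bound $d^{\mathrm T}u\le1/(2N)$ also holds on $\theta^2\mathbb B$. Lemma 2 completes the proof of (11).

Since $B^*\subset E$, comparison of volumes bounds the number of iterations by

$$J=\lceil72N^2\ln(1/\varepsilon)\rceil.$$

On termination, $\|\bar x-x_\varepsilon\|\le\|H\|\le\varepsilon$.

It remains to count probes. The level starts at $\varepsilon^{-5}$ and is multiplied by $\theta^{-28}$ at most $J$ times. It never falls below $\varepsilon^4$, because $\underline m\ge\varepsilon^4$. There are thus $O(J\ln N)$ halvings, each costing at most $2N$ probes. At most $J$ trials succeed, and each succeeds with conditional probability at least $1/2$. By Hoeffding's inequality, more than $4J$ trials occur with probability at most $e^{-J/2}\le\varepsilon$. Otherwise, the total number of probes is $O(JN\ln N)$. □

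The first main result bounds the number of bits when announcements are reliable.

**Theorem 1** *There is an absolute constant $C$ such that the following holds with $\Theta=CnN^4\ln^2N$. For $0<\varepsilon\le\theta^{28}$, Algorithm 2 announces at most $\Theta\ln(1/\varepsilon)$ bits. If (6) holds and every announcement reaches all agents, its output $y$ satisfies $\|y-x_\varepsilon\|\le\varepsilon$ with probability at least $1-2\varepsilon$. Under Assumption 1 and for $\varepsilon\le\varepsilon_0$, this event implies $\operatorname{res}(y)\le(2+L+3R)\varepsilon$.*

*Proof* Each step takes $O(nN\ln N)$ bits, which proves the first assertion.

Condition on the list of trial points. This fixes the exact run of Algorithm 1, which we extend by dummy records. Call the longest initial part of the stack that agrees with this run the *correct part*. Let $\Phi$ be its length minus the number of remaining records. Each step changes $\Phi$ by $\pm1$, as follows.

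- If the whole stack is correct, the recheck accepts. With probability at least $3/4$, a correct record is pushed and $\Phi$ increases. Otherwise, $\Phi$ decreases.
- If the stack is not correct, its first incorrect record is an accepted false equality, because residues are exact and true claims are never rejected. With probability at least $3/4$, the recheck rejects and $\Phi$ increases. Otherwise, a record is pushed and $\Phi$ decreases.

Let $t$ be the number of steps. By the Azuma–Hoeffding inequality, the final value satisfies $\Phi\ge t/4$, except with probability $e^{-t/32}\le\varepsilon$. The correct part then has at least $C_1N^3\ln N\ln(1/\varepsilon)$ records. Lemma 7 gives the second assertion, and Lemma 4 gives the third. □

We now return to the time-varying network.

**Theorem 2** *Let Assumptions 1 and 2 hold, and let the agents run Algorithm 3, which uses shared random numbers and one bit per agent per round. Then, almost surely, $\lim_{k\to\infty}x^i(k)=x^*$ for all $i\in\mathcal N$. Moreover, almost surely, for all sufficiently large $k$ the estimates coincide and*

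$$\operatorname{res}(x^i(k))\le(2+L+3R)\exp\Big(-\frac{k}{12(n-1)\varrho\,\Theta}\Big).\tag{13}$$

*Proof* In phase $p$, agent 1 has $\beta<p$. If $2^\beta\ge D$, all slots of that phase are reliable by Lemma 3, and $\beta$ is not increased. Hence $2^\beta<2D$ at all times, and $\beta$ is increased only finitely often.

Consider the phases with $2^p\ge D$. Parts 1 and 3 are then reliable, so all agents use the same $\beta$ and see the same parities. If two strings recorded in part 2 differ, all parities agree with probability at most $2^{-p}$. By the Borel–Cantelli lemma, almost surely only finitely many disagreements go undetected. Each detected disagreement increases $\beta$. Therefore the recorded strings agree in all sufficiently late phases.

A speaker always records its own bit. By induction over the slots, a common recorded string is thus the transcript of Algorithm 2 with reliable announcements.

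The number $\varepsilon_p$ is determined before phase $p$, and

$$\varepsilon_p\le\exp\big(-4^p/(2D\Theta)\big).$$

For large $p$, Lemma 4 and Theorem 1 apply, and the failure probabilities $2\varepsilon_p$ are summable. Almost surely, every sufficiently late phase therefore ends with all agents adopting the same point $y_p$, where

$$\|y_p-x_{\varepsilon_p}\|\le\varepsilon_p,\qquad\operatorname{res}(y_p)\le(2+L+3R)\varepsilon_p.$$

Lemma 4 gives $y_p\to x^*$. The estimate $y_p$ is held until the end of phase $p+1$. For large $p$, the times $k$ in this interval satisfy

$$k\le\sum_{j=1}^{p+1}\big(4^j+(n+1)j2^j\big)\le6\cdot4^p.$$

Hence $\varepsilon_p\le\exp(-k/(12D\Theta))$, which proves (13). □

A counting argument of the kind used in [11] shows that a geometric rate is the best possible.

**Proposition 1** *Fix the block sizes and $\varrho$. There is a graph sequence satisfying Assumption 2 with the following property. Let $K=[-1,1]^N$ and $F(x)=x-b$, and consider any algorithm with one bit per agent per round, possibly with shared random numbers. For some agent $i$ and almost every $b\in K$, almost surely*

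$$\operatorname{res}(x^i(k))>2^{-4k/(\varrho N)}\quad\text{for all sufficiently large }k.$$

*Proof* Use a directed cycle with self-loops at times divisible by $\varrho$, and only self-loops at other times. Choose $i$ with $N_i\le N/2$, and draw $b$ uniformly from $K$. Here $\operatorname{res}(x)=\|x-b\|$.

Given the block $b_i$ and the random numbers, $x^i(k)$ takes at most $2^{k/\varrho+1}$ values. For $\rho\le1$, each value is within $\rho$ of $b$ with probability at most $\rho^{N/2}$. Taking $\rho=2^{-4k/(\varrho N)}$ gives $\Pr\{\operatorname{res}(x^i(k))\le\rho\}\le2^{1-k/\varrho}$. The Borel–Cantelli lemma and Fubini's theorem finish the proof. □

**Remark 1** If all agents know $K$, it suffices that $F$ be defined, monotone and $L$-Lipschitz on $K$, with (1) solvable. In that case, replace $F(x)$ by $F(\Pi_K(x))$ in (5), and project each estimate onto $K$.

To check this, write $x=\hat x+\varepsilon^2w$ with $\hat x=\Pi_K(x)$. For two such points, put $f=F(\hat x)-F(\hat x')$. Both $f$ and $w-w'$ have nonnegative inner product with $\hat x-\hat x'$, so

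$$(f+w-w')^{\mathrm T}(x-x')\ge\varepsilon^2(f+w-w')^{\mathrm T}(w-w')\ge-\tfrac14\varepsilon^2L^2\|x-x'\|^2.$$

Thus $G$ is $\varepsilon/2$-strongly monotone for small $\varepsilon$. At its zero, $F(\hat x)+\varepsilon\hat x=-(1+\varepsilon^3)w$, so $\hat x$ solves $\mathrm{VI}(K,F+\varepsilon I)$. Monotonicity gives $\|\hat x\|\le\|x^*\|$. Hence $\operatorname{res}(\hat x)\le\varepsilon R$, $w$ is bounded, and $\hat x\to x^*$. Property (6) holds for small $\varepsilon$, and the proof of Theorem 2 applies to the projected outputs.

## 5 Comparative discussion

### 5.1 Nash equilibria of monotone games

Let player $i$ minimize $f_i(x_i,x_{-i})$ over a closed convex set $K_i$, where $f_i$ is convex and continuously differentiable in $x_i$. The Nash equilibria are the solutions of (1) with $F_i=\nabla_{x_i}f_i$ [1, Proposition 1.4.2].

**Corollary 1** *Under Assumptions 1 and 2, the estimates of Algorithm 3 converge almost surely to the least-norm Nash equilibrium and eventually satisfy (13). If $F$ is $\mu$-strongly monotone with $\mu>0$, then $\|x^i(k)-x^*\|$ is eventually at most $(1+L)/\mu$ times the right side of (13).*

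*Proof* Combine Theorem 2 with the error bound $\|x-x^*\|\le\frac{1+L}\mu\operatorname{res}(x)$ for strongly monotone Lipschitz mappings [1, Theorem 2.3.3]. □

For compact $K$, monotonicity and the projection inequality give

$$\max_{y\in K}F(y)^{\mathrm T}(x-y)\le(\|F(x)\|+\operatorname{diam}K)\operatorname{res}(x).$$

The gap function studied in [5] therefore also decays geometrically. Compared with [7–9], strong monotonicity is unnecessary and the graphs may switch. The exponent in (13) involves no condition number, although the time from which (13) holds depends on the problem. On the other hand, those methods are much simpler, and our constants are large. The advantage proved here concerns the high-accuracy limit.

### 5.2 Linear equations

Suppose that agent $i$ knows the $i$th block of rows of a square system $Ax=b$. Taking $K=\mathbb R^N$ and $F(x)=Ax-b$ in Theorem 2 gives the following.

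**Corollary 2** *Suppose that $A+A^{\mathrm T}$ is positive semidefinite, the system is consistent, and Assumption 2 holds. Almost surely, the estimates converge to its least-norm solution, and $\|Ax^i(k)-b\|$ is eventually bounded by the right side of (13).*

This includes singular and skew-symmetric matrices, whereas the corresponding statement in [2] assumes positive definiteness.

## 6 A counterexample for the projection algorithm

The iteration of [2] is

$$x^i(k+1)=\Pi_{\boldsymbol K_i}\Big(\hat x^i(k)-\tau_k\frac{R_iF_i(\hat x^i(k))}{z^i_i(k)}\Big),\qquad z^i(k+1)=\sum_jw_{ij}(k)z^j(k).\tag{14}$$

Here $\hat x^i(k)=\sum_jw_{ij}(k)x^j(k)$, $z^i(0)$ is the $i$th unit vector, and $\boldsymbol K_i$ constrains only the $i$th block. Theorem 2 of [2] asserts convergence when $\sum\tau_k=\infty$ and $\sum\tau_k^2<\infty$. Its proof bounds a weighted sum of the terms $(x_i-x_i^*)^{\mathrm T}(F_i(x)-F_i(x^*))$ from below as if each were nonnegative. Monotonicity controls only their unweighted sum, and switching weights can exploit the difference.

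**Proposition 2** *Let $n=N=2$, $K=[-1,1]^2$, $\tau_k=1/(k+4)$, $x^1(0)=x^2(0)\in K\setminus\{0\}$, and*

$$F(x)=A_\mu x,\qquad A_\mu=\begin{pmatrix}\mu&1\\-1&\mu\end{pmatrix}.$$

*For every sufficiently small $\mu>0$, there are row-stochastic matrices $W(k)$ with all entries at least $1/4$ for which the iterates (14) do not converge to the unique solution $0$.*

*Proof* Let both rows of $W(k)$ equal $\pi(k)^{\mathrm T}$, with $\pi(0)=(1/2,1/2)^{\mathrm T}$. Then $z_i^i(k)=1/2$ for $k\ge1$, and both agents have the same aggregate $y(k)\in K$. For $\mu<1$,

$$\|y(k+1)-y(k)\|\le2\tau_k\|A_\mu\|\,\|y(k)\|\le\|y(k)\|/\sqrt2,$$

so $y(k)$ never vanishes. For $k\ge1$, whenever the projections are inactive,

$$y(k+1)=(I-\tau_kP_kA_\mu)y(k),\qquad P_k=2\operatorname{diag}\pi(k+1).$$

Let $P=\operatorname{diag}(3/2,1/2)$, $P'=\operatorname{diag}(1/2,3/2)$ and $t_0=\pi/\sqrt3$. Since $(PA_0)^2=(P'A_0)^2=-\frac34I$,

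$$e^{-t_0P'A_0}e^{-t_0PA_0}=-\operatorname{diag}(1/3,3),\qquad e^{-t_0PA_0}e^{-t_0P'A_0}=-\operatorname{diag}(3,1/3).$$

Divide time into blocks, ending each as soon as its stepsizes sum to at least $t_0$. Group the blocks in consecutive pairs. In each pair, use $P_k=P$ on one block and $P_k=P'$ on the other. Choose the order whose diagonal matrix above triples the coordinate of $y$ with the larger modulus at the start of the pair. This defines the weights recursively.

Suppose that the iterates converge to $0$. Then $y(k)\to0$, and the projections are eventually inactive. As $\tau_k\to0$, the products over the blocks approach $e^{-t_0PA_\mu}$ or $e^{-t_0P'A_\mu}$. For small $\mu$, the transition matrix of every late pair is thus within $1$ of the chosen diagonal matrix in the maximum row-sum norm. The nonzero quantity $\|y\|_\infty$ then at least doubles over every late pair, a contradiction. □

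This mapping is strongly monotone and every graph is complete, so all assumptions of [2] hold. On the same instance, Algorithm 3 converges geometrically with probability one.

## 7 Conclusion

With shared random numbers, one bit per agent per round suffices to solve every solvable variational inequality with a globally monotone Lipschitz mapping and a product of closed convex constraint sets. Over uniformly jointly strongly connected digraphs, the residual almost surely decays geometrically, with an asymptotic exponent that does not depend on the mapping. The best worst-case time constant lies between the orders $\varrho N$ and $\varrho n^2N^4\ln^2N$. Closing this gap and obtaining a geometric rate deterministically are left open.
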